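# A SHORT PROOF OF MANGASARIAN'S CHARACTERIZATION OF SOLUTION SETS OF CONVEX PROGRAMS

Claude

*Autonomous unpublished manuscript*

Mangasarian described the solution set of a convex program in $R^n$ in terms of a known solution, both for a twice continuously differentiable objective and for a finite non-smooth objective. We derive both theorems in full from one short consequence of the definition of a subgradient. Every subgradient at a relative interior point of the solution set is orthogonal to that set and is a subgradient at each of its points. A single arbitrary subgradient therefore proves all six non-smooth characterizations at once. The proof needs no minimum principle, sum rule or second derivative. In the smooth theorem, differentiability of the objective suffices.

convex programs * solution sets * subgradients * relative interior

The aim of this note is to simplify the proof of Mangasarian's characterization of the solution set of a convex program [4, Theorems 1 and 1a]. In [4] the smooth case is obtained from the minimum principle and an integral of the Hessian. The non-smooth case is obtained from the non-smooth minimum principle and an extension of a lemma of Demyanov and Vasilev [2]. For later generalizations beyond convexity, see [3] and its references.

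The simplest earlier argument known to us is that of Burke and Ferris [1]. It starts at a solution $\bar x$ with a subgradient $v$ satisfying the minimum principle, that is, $v(y-\bar x)\ge 0$ for all feasible $y$. It then shows that $v$ is a subgradient at every other solution. For a non-smooth objective, the existence of such a $v$ is itself a theorem, usually deduced from the sum rule for the objective and the indicator function of the feasible set [5, Theorems 23.8 and 27.4]. Moreover, Theorem 1a of [4] asserts an inclusion between whole subdifferentials, so the subgradients that violate the minimum principle require a further step.

We show that no subgradient has to be selected. At a relative interior solution any subgradient will do, and the argument that gives the inclusion of subdifferentials gives the rest of the theorem with it.

The individual ingredients are old. The first step of Lemma 1 below is the classical fact that a linear function maximized at a relative interior point is constant [5, Theorem 32.1]. Its second step is the transfer of a subgradient used in [1], and for a segment the inclusion it yields is contained in the lemma of [2] as extended in [4]. Midpoints and prolonged segments already appear in [4], as does the one-line proof of sufficiency. Our contribution is the reduction of the whole theorem to Lemma 1, which we prove from the definitions.

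We write $vx$ for the scalar product and $\operatorname{ri}C$ for the interior of $C$ relative to its affine hull. For a real function $f$ on a set $\Omega\subset R^n$ and a point $z\in\Omega$, the relation $v\in\partial f(z)$ means that

$$f(z)-vz\le f(y)-vy\quad\text{for all } y\in\Omega. \tag{1}$$

We quote only two textbook facts about a real convex function $f$ on an open convex set $\Omega$ and a point $z\in\Omega$.

(A) If $f$ is differentiable at $z$, then $\partial f(z)=\{\nabla f(z)\}$ [5, Theorem 25.1].

(B) The set $\partial f(z)$ is non-empty [5, Theorem 23.4].

Theorem 1 uses only (A), and Theorem 1a uses only (B). Both rest on the following lemma.

**Lemma 1.** *Let $f$ be a real function on $\Omega\subset R^n$ that is constant on a set $C\subset\Omega$. Let $z\in\operatorname{ri}C$ and $v\in\partial f(z)$. Then*

$$vx=vz\quad\text{and}\quad v\in\partial f(x)\qquad\text{for all } x\in C.$$

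**Proof.** For every $x\in C$ we have $f(x)=f(z)$, so (1) gives $v(x-z)\le0$. For small $\varepsilon>0$ the point $z-\varepsilon(x-z)$ is also in $C$, and for this point the same inequality reads $-\varepsilon v(x-z)\le 0$. Hence $vx=vz$. The left side of (1) is therefore unchanged when $z$ is replaced by $x$, which means that $v\in\partial f(x)$. □

Applied to the segment between two solutions, the lemma gives Lemma 1 and Theorem 1 of [4] together.

**Theorem 1** (Solution set of a differentiable convex program). *Let $X\subset R^n$ be convex, let $f$ be convex and differentiable on an open convex set containing $X$, and let $\bar x$ belong to the solution set $\bar X$ of $\min_{x\in X}f(x)$. Then $\bar X=\bar S=\hat S$, where*

$$\begin{aligned}
\bar S&:=\{x\in X\mid \nabla f(\bar x)(x-\bar x)=0,\ \nabla f(x)=\nabla f(\bar x)\},\\
\hat S&:=\{x\in X\mid \nabla f(\bar x)(x-\bar x)\le0,\ \nabla f(x)=\nabla f(\bar x)\}.
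\end{aligned}$$

*In particular, $\nabla f$ is constant on $\bar X$.*

**Proof.** ($\bar X\subset\bar S$) Let $x\in\bar X$. By convexity the segment $C$ from $x$ to $\bar x$ lies in $\bar X$, so $f$ is constant on it. Apply Lemma 1 with $z=(x+\bar x)/2$ and $v=\nabla f(z)$. It gives $vx=v\bar x$ and, by (A), $\nabla f(x)=v=\nabla f(\bar x)$.

($\bar S\subset\hat S\subset\bar X$) The first inclusion is evident. If $x\in\hat S$, then (A) and (1) give $f(x)\le f(\bar x)+\nabla f(x)(x-\bar x)\le f(\bar x)$, so $x\in\bar X$. □

For Theorem 1 alone the gain over [1] is modest, because the differentiable minimum principle needs only a one-sided derivative. The main gain is in the non-smooth theorem, where we apply Lemma 1 to the whole solution set.

**Theorem 1a** (Solution set of a non-smooth convex program). *Let $X\subset R^n$ be convex, let $f:R^n\to R$ be convex, and let $\bar X$ be the non-empty solution set of $\min_{x\in X}f(x)$. Let $\bar x\in\bar X$ and $\tilde x\in\operatorname{ri}\bar X$. Then $\bar X$ equals each of the sets*

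$$\begin{aligned}
\bar S&:=\{x\in X\mid v(x-\bar x)=0\text{ for some }v\in\partial f(\bar x)\cap\partial f(x)\},\\
\hat S&:=\{x\in X\mid v(x-\bar x)\le0\text{ for some }v\in\partial f(\bar x)\cap\partial f(x)\},\\
\bar S_0&:=\{x\in X\mid \partial f(\tilde x)\subset\partial f(x),\ v(x-\tilde x)=0\text{ for some }v\in\partial f(\tilde x)\},\\
\hat S_0&:=\{x\in X\mid \partial f(\tilde x)\subset\partial f(x),\ v(x-\tilde x)\le0\text{ for some }v\in\partial f(\tilde x)\},\\
\bar S_1&:=\{x\in X\mid v(x-\bar x)=0\text{ for some }v\in\partial f(x)\},\\
\hat S_1&:=\{x\in X\mid v(x-\bar x)\le0\text{ for some }v\in\partial f(x)\}.
\end{aligned}$$

*Moreover, any one vector $v\in\partial f(\tilde x)$ serves in all six sets for all $x\in\bar X$.*

**Proof.** ($\bar X\subset$ each set) Let $x\in\bar X$. Lemma 1, with $C=\bar X$ and $z=\tilde x$, shows that every $v\in\partial f(\tilde x)$ satisfies

$$v\in\partial f(\bar x)\cap\partial f(x),\qquad vx=v\tilde x=v\bar x.$$

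Such a $v$ exists by (B), so $x$ lies in all six sets.

(Each set $\subset\bar X$) A point $x$ of any of the six sets is feasible and satisfies $v(x-w)\le0$ for some $v\in\partial f(x)$ and some $w\in\{\bar x,\tilde x\}$. By (1), $f(x)\le f(w)+v(x-w)\le f(w)$, so $x\in\bar X$. □

The use of (B) cannot be avoided, since for $X=\{z\}$ Theorem 1a says exactly that $\partial f(z)\neq\emptyset$. Thus the only result quoted in its proof is the case of a one-point feasible set.

Lemma 1a of [4], which is a step in the proof given there, also follows at once.

**Corollary 1** (Subdifferentials on the solution set). *Let $f$, $X$ and $\bar X$ be as in Theorem 1a, let $C$ be a convex subset of $\bar X$, and let $z\in\operatorname{ri}C$. Then*

$$\partial f(z)=\bigcap_{x\in C}\partial f(x).$$

*In particular, $\partial f$ is constant on $\operatorname{ri}\bar X$.*

**Proof.** The left side is contained in the right by Lemma 1, and the reverse inclusion holds because $z\in C$. For $C=\bar X$ the right side does not depend on $z$. □

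We close by showing that the minimum principle has been removed and not merely disguised: the proof still works in cases where that principle is false.

**Corollary 2** (Extended-valued objectives). *Let $X\subset R^n$ and $f:R^n\to R\cup\{+\infty\}$ be convex, with $\partial f(x):=\emptyset$ where $f(x)=+\infty$. Suppose that $\min_{x\in X}f(x)$ is finite and attained, with solution set $\bar X$, and let $\bar x\in\bar X$ and $\tilde x\in\operatorname{ri}\bar X$. Then the six equalities of Theorem 1a all hold if and only if $\partial f(\tilde x)\ne\emptyset$.*

**Proof.** If $\partial f(\tilde x)\neq\emptyset$, the proof of Theorem 1a applies with $\Omega=\{x\mid f(x)<+\infty\}$ and with this hypothesis in place of (B). Conversely, $\bar X=\bar S_0$ gives $\tilde x\in\bar S_0$, which requires $\partial f(\tilde x)\ne\emptyset$. □

For example, in $R^3$ let $X=\{x\mid x_2=0\}$, and let $f(x)=x_1$ when $x_2\ge x_1^2$ and $f(x)=+\infty$ otherwise. Then $\bar X$ is the $x_3$-axis and $(1,0,0)$ is a subgradient at each of its points, so all six equalities hold. Now let $v$ be any subgradient at a solution $\bar x$. Taking $y=\bar x+(t,t^2,0)$ in (1) gives $v_1t+v_2t^2\le t$ for all real $t$, so $v_1=1$. Hence $v(y-\bar x)=-1$ at the point $y=\bar x-(1,0,0)$ of $X$, and no subgradient at any solution satisfies the minimum principle on $X$.

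**References**

[1] J.V. Burke and M.C. Ferris, "Characterization of solution sets of convex programs", *Operations Research Letters* 10, 57–60 (1991).

[2] V.F. Demyanov and L.V. Vasilev, *Nondifferentiable Optimization*, Optimization Software, New York (translated from Russian); Lemma 5.8, as cited in [4].

[3] V.I. Ivanov, "Characterizations of solution sets of Fréchet differentiable problems with quasiconvex objective function", arXiv:1805.03847 (2018).

[4] O.L. Mangasarian, "A simple characterization of solution sets of convex programs", *Operations Research Letters* 7, 21–26 (1988).

[5] R.T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, NJ, 1970.
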